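\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Gap}{\Delta_\eta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Analysis of Private Reinforcement Learning from Human Feedback via a Moment Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning from human feedback can be made differentially private by training the reward model with noisy stochastic gradient descent and computing the policy from that model alone. Cho and Sun (2026) proved that, for $d$-dimensional linear rewards, this policy has suboptimality gap $\widetilde O(\eta d/n+\eta d/(n^2\varepsilon^2))$ with high probability. We give a short, self-contained proof of this theorem for the same algorithm. On every dataset, the negative empirical gradient points toward the true parameter outside a ball whose radius is typically of order $n^{-1/2}$. The standard recursion for the distance to the target, run in $L^p$, then bounds the statistical and privacy errors together. The proof needs no maximum likelihood theory, matrix concentration, noise truncation, or last-iterate theorem, and it removes the coverage assumption and the sample-size condition. We also prove the companion minimax lower bound directly, making explicit how large the parameter set is taken to be.
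\end{abstract}

\section{Introduction}\label{sec:intro}

Large language models are often adapted using human comparisons between candidate responses. In reinforcement learning from human feedback (RLHF), the comparisons are used to fit a reward model, and a reference policy is then tilted toward responses with high fitted reward \citep{christiano2017,ouyang2022}. A training record contains a user's prompt as well as a preference, so there is good reason to protect the whole record with differential privacy (DP) \citep{dwork2006}.

\citet{cho2026} do so by fitting the reward with the private stochastic gradient descent (DP-SGD) of \citet{bassily2014}. The tilted policy then costs no further privacy. Their main theorem bounds its suboptimality gap, with high probability, by
\begin{equation}\label{eq:rate}
\widetilde O\!\left(\frac{\eta d}{n}+\frac{\eta d}{n^2\varepsilon^2}\right),
\end{equation}
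where $n$ is the sample size, $d$ the dimension, $\varepsilon$ the privacy budget, and $1/\eta$ the regularization weight. Their proof compares the output of DP-SGD with the maximum likelihood estimator, and that estimator with the true parameter. Each comparison rests on results proved elsewhere, including the high-probability last-iterate theorem of \citet{harvey2019}.

We show that the intermediate estimator is unnecessary. If the iterates are compared with the true parameter from the start, the theorem follows from three short lemmas and an elementary moment inequality, all of which we prove in full.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{Upper bound.} We prove \eqref{eq:rate} for the same algorithm, step sizes, and last iterate, with explicit constants and polylogarithmic dependence on the failure probability (Theorem~\ref{thm:upper}). The bound holds for every $n$ and needs no coverage assumption. Beyond calculus, the proof uses only Hoeffding's lemma and the inequalities of H\"older, Minkowski, and Markov.

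\item \textbf{Lower bound.} We obtain both the private and the non-private term in the minimax bound of \citet{cho2026} from one hypercube (Theorem~\ref{thm:lower}). This replaces their appeals to the lower bound of \citet{zhao2024} and to the private Le Cam inequality of \citet{acharya2021}. The proof is independent of the upper bound.
\end{itemize}

\subsection{Related Work}\label{sec:related}

The only earlier proof of \eqref{eq:rate} for this algorithm that we know of is that of \citet{cho2026}. The tools used here are known. Our contribution is to connect them through Lemma~\ref{lem:drift}, which makes a separate statistical analysis unnecessary.

\medskip
\noindent\textbf{Reward estimation and KL-regularized policies.} \citet{zhu2023} bound the error of the Bradley--Terry maximum likelihood estimator using the curvature of the logistic loss and the size of the score. Lemma~\ref{lem:drift} starts from the same two quantities. Under local label privacy, \citet{chowdhury2024} bound the distance from one-pass SGD to the true parameter. There every step sees a fresh record, whereas here each record is reused about $n$ times. \citet{zhao2024} show that the regularized gap is quadratic in the reward error. Our version, Lemma~\ref{lem:gap}, uses Hoeffding's lemma as in the bounded-range analysis of the exponential mechanism \citep{cesar2021}.

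\medskip
\noindent\textbf{Moment bounds for SGD.} The recursion for the squared distance is classical \citep{nemirovski2009}, and our weighted telescoping is in the style of \citet{lacoste2012}. The moment inequality we use expresses the uniform smoothness of $L^p$; see \citet{pinelis1994}, \citet{rio2009}, and \citet[Proposition~4.3]{huang2022}. It has been applied to SGD with fresh samples by \citet{li2025} and, with projection, by \citet{chen2026}. Inequalities of the shape in Lemma~\ref{lem:drift} are known as dissipativity conditions \citep{raginsky2017}.

\medskip
\noindent\textbf{Lower bounds under DP.} Our lower bound combines Assouad's method with the total variation contraction of \citet[Theorem~2]{barber2014}, which we reprove in the form needed. Private versions of Assouad's method are developed by \citet{acharya2021} and used for reward estimation by \citet{chowdhury2024}. The two-action model and the $\log\cosh$ separation are adapted from the two-point construction of \citet{cho2026}.

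\subsection{Paper organization and notation}

Section~\ref{sec:prelim} fixes the model and the algorithm, Section~\ref{sec:approach} explains the argument, and Section~\ref{sec:theory} states the results. Section~\ref{sec:discussion} concludes. Complete proofs are in Supplementary Sections~\ref{sec:proofs} and~\ref{sec:support}.

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For a random vector or matrix $X$, let $\|X\|_p=(\E|X|^p)^{1/p}$, where the expectation covers both the data and the algorithm. Throughout, $p\ge2$ is an even integer. As in \citet{cho2026}, $\widetilde O$ hides logarithmic factors, and the model parameters $L,R,\lambda$ below count as constants in \eqref{eq:rate}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Reinforcement Learning from Human Feedback}

Let $d_0$ be a distribution on contexts and $\pi_0$ a reference policy. Rewards have the form $r_\theta(x,a)=\ip{\phi(x,a)}{\theta}$ with $\theta\in\Theta\subseteq\R^d$, and $\theta^*$ is the true parameter. Put $\sigma(t)=(1+e^{-t})^{-1}$.

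\begin{definition}[Bradley--Terry model]\label{def:bt}
At context $x$, action $a$ wins a comparison against $a'$ with probability $\sigma(r_{\theta^*}(x,a)-r_{\theta^*}(x,a'))$.
\end{definition}

The dataset $D$ consists of $n$ records $(x_i,a_i^w,a_i^l)$, with the winner listed first. Define
\[
z_i=\phi(x_i,a_i^w)-\phi(x_i,a_i^l),\qquad
\ell_i(\theta)=-\log\sigma(\ip{z_i}{\theta}),\qquad
L_n=\frac1n\sum_{i=1}^n\ell_i,
\]
so that
\begin{equation}\label{eq:deriv}
\nabla\ell_i(\theta)=-\sigma(-\ip{z_i}{\theta})\,z_i,\qquad
\nabla^2\ell_i(\theta)=\sigma'(\ip{z_i}{\theta})\,z_iz_i^\top.
\end{equation}
For $\eta>0$, the regularized value of a policy $\pi$ and the policy induced by $\theta$ are
\begin{align*}
V_\eta(\pi)&=\E_{x\sim d_0}\Big[\E_{a\sim\pi(\cdot\mid x)}r_{\theta^*}(x,a)-\eta^{-1}\KL\big(\pi(\cdot\mid x)\,\|\,\pi_0(\cdot\mid x)\big)\Big],\\
\pi_\theta^\eta(a\mid x)&=\pi_0(a\mid x)\,e^{\eta r_\theta(x,a)}/Z_\theta(x),
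\end{align*}
where $Z_\theta(x)$ is the normalizing constant. Substituting $\eta r_{\theta^*}=\log(\pi^\eta_{\theta^*}/\pi_0)+\log Z_{\theta^*}$ into $V_\eta$ gives the usual formula for the suboptimality gap:
\begin{equation}\label{eq:gap}
\Gap(\pi):=V_\eta(\pi_{\theta^*}^\eta)-V_\eta(\pi)
=\frac1\eta\,\E_{x\sim d_0}\KL\big(\pi(\cdot\mid x)\,\|\,\pi_{\theta^*}^\eta(\cdot\mid x)\big).
\end{equation}

\subsection{Differential Privacy}

\begin{definition}[Differential privacy]
An algorithm $A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(A(D)\in S)\le e^\varepsilon\,\mathbb P(A(D')\in S)+\delta$ for all measurable $S$ whenever $D$ and $D'$ differ in one record.
\end{definition}

DP-SGD starts from any fixed $\theta_1\in\Theta$ and performs the updates
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\Pi_\Theta\Big(\theta_t-\frac1{\mu t}\big(\nabla\ell_{I_t}(\theta_t)+\xi_t\big)\Big),\qquad t=1,\dots,T.
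\end{equation}
Here $\Pi_\Theta$ is the Euclidean projection and $\mu$ is given in \eqref{eq:constants}. The indices $I_t$ are uniform on $\{1,\dots,n\}$ and $\xi_t\sim\mathcal N(0,s^2I_d)$, all independent of each other and of $D$. The output is $\tilde\theta=\theta_{T+1}$, and the released policy is $\pi^\eta_{\tilde\theta}$. When the gradients are bounded by $G$, the $(\varepsilon,\delta)$-DP calibration of \citet[Algorithm~1]{bassily2014}, rescaled to the average loss, is
\begin{equation}\label{eq:calibration}
T=n^2-1,\qquad s^2=\frac{32G^2\Lambda}{\varepsilon^2},\qquad \Lambda=\log(n/\delta)\log(1/\delta).
\end{equation}
The upper bound concerns utility only and uses nothing about this calibration except the values of $T$ and $s$.

\section{Proposed Approach}\label{sec:approach}

\subsection{Motivation: The Cost of Centering at the Empirical Minimizer}

\citet{cho2026} split the error at the minimizer $\hat\theta$ of $L_n$. They first use a matrix Chernoff bound \citep{tropp2012} to find an event on which $L_n$ is strongly convex. They then bound $L_n(\tilde\theta)-L_n(\hat\theta)$ by the theorem of \citet{harvey2019}. The version they use requires bounded noise, so they couple the iterates to a second process with truncated Gaussian noise and control the coupling with a $\chi^2$ tail bound. The distance $|\hat\theta-\theta^*|$ is bounded by citing \citet{zhu2023}. Finally, an interpolation between rewards and a change of measure under coverage convert the parameter error into a policy gap.

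Only $|\tilde\theta-\theta^*|$ matters in the last step. There is therefore no need to control function values or to locate $\hat\theta$.

\subsection{Proposed Argument: Centering at the True Parameter}

Although $\theta^*$ does not minimize $L_n$, we show that every dataset satisfies
\begin{equation}\label{eq:drift}
\ip{\nabla L_n(\theta)}{\theta-\theta^*}\ \ge\ \mu\big(|\theta-\theta^*|^2-W^2\big)\qquad\text{for all }\theta\in\Theta,
\end{equation}
with a radius $W=W(D)$ that is typically of order $n^{-1/2}$. Because \eqref{eq:drift} holds for all $\theta$, it applies to the iterates however they depend on the data. Because it holds for all datasets, there is no good event to condition on.

Inserted into the usual second-moment analysis of SGD, \eqref{eq:drift} adds just $\E W^2$ to the final error. To obtain high probability we run that analysis in $L^p$, replacing the Pythagorean identity by
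\begin{equation}\label{eq:smooth}
\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2\qquad\text{whenever }\E[Y\mid X]=0.
\end{equation}
This is Lemma~\ref{lem:smooth}. It applies directly to Gaussian noise, and it also bounds the moments of $W$.

\section{Theoretical Analysis}\label{sec:theory}

The upper bound uses the first three assumptions of \citet{cho2026}.

\begin{assumption}[i.i.d.\ preference data]\label{as:iid}
The records are independent. Each is generated by drawing $x\sim d_0$, drawing $a,a'$ independently from $\pi_0(\cdot\mid x)$, and ordering the pair according to Definition~\ref{def:bt}.
\end{assumption}

\begin{assumption}[Bounded linear rewards]\label{as:bounded}
We have $|\phi(x,a)|\le L$ for all $x,a$. The set $\Theta$ is closed and convex, contains $\theta^*$, and lies in the ball $\{|\theta|\le R\}$.
\end{assumption}

\begin{assumption}[Non-degeneracy]\label{as:nondeg}
The matrix $\Sigma=\E[z_1z_1^\top]$ satisfies $\Sigma\succeq\lambda I_d$ with $\lambda>0$.
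\end{assumption}

Since $z_1z_1^\top$ does not depend on which action wins, $\Sigma$ is the matrix in their non-degeneracy assumption. We use the same constants as they do:
\begin{equation}\label{eq:constants}
G=2L,\qquad \gamma=\sigma'(GR)=\frac1{2+2\cosh(GR)},\qquad \mu=\frac{\gamma\lambda}2.
\end{equation}
By \eqref{eq:deriv} and the inequality $2+2\cosh t\ge4+t^2\ge4t$,
\begin{equation}\label{eq:basic}
|\nabla\ell_i(\theta)|\le|z_i|\le G,\qquad \gamma GR\le\tfrac14.
\end{equation}

\subsection{Upper Bound on the Suboptimality Gap}

Assumptions~\ref{as:iid}--\ref{as:nondeg} are in force throughout this subsection. The three lemmas concern the data, the algorithm, and the policy, in that order.

\begin{lemma}[Drift toward the true parameter]\label{lem:drift}
There is a function $W$ of the data such that \eqref{eq:drift} holds and $\|W\|_p^2\le pG^2/(\mu^2n)$.
\end{lemma}

\begin{lemma}[Error of the last iterate]\label{lem:sgd}
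If a bounded function $W$ of the data satisfies \eqref{eq:drift}, then for all $T\ge2$ and $s\ge0$,
\[
\|\theta_{T+1}-\theta^*\|_p^2\le\|W\|_p^2+\frac{p\,(4G^2+pds^2)}{\mu^2T}.
\]
\end{lemma}

\begin{lemma}[From parameter error to policy gap]\label{lem:gap}
For every $\theta$, we have $\Gap(\pi_\theta^\eta)\le\frac12\eta L^2|\theta-\theta^*|^2$.
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\tilde\theta$ be the output of \eqref{eq:sgd} with the calibration \eqref{eq:calibration}. Fix $\rho\in(0,1)$ and put $p=2\lceil\log(1/\rho)\rceil$. For every $n\ge1$, with probability at least $1-\rho$ over the data and the algorithm,
\[
\Gap(\pi_{\tilde\theta}^\eta)\ \le\ \frac{2e\,\eta L^4}{\mu^2}\left(\frac{5p}{n}+\frac{64\,p^2\Lambda\,d}{n^2\varepsilon^2}\right)
\ =\ \widetilde O\!\left(\frac{\eta d}n+\frac{\eta d}{n^2\varepsilon^2}\right).
\]
\end{theorem}

Theorem~\ref{thm:upper} contains the main theorem of \citet{cho2026}, which assumes in addition that $n\ge32L^2\lambda^{-1}\log(d/\rho)$ and that $\pi/\pi_0\le C$ on the policy class. Lemma~\ref{lem:sgd} also gives \eqref{eq:rate} for any other calibration with $T\ge n\ge2$ and $s^2/T=\widetilde O(L^2/(n\varepsilon)^2)$. Its proof is unchanged if $\nabla\ell_{I_t}$ is replaced by an average over a uniformly sampled minibatch.

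The first term in the explicit bound has no factor $d$, but it has a factor $L^2/\lambda$ in its place. The next result is not needed for Theorem~\ref{thm:upper}. It shows that the method also recovers the constants that \eqref{eq:rate} suppresses.

\begin{proposition}[A smaller radius]\label{prop:sharp}
Inequality \eqref{eq:drift} also holds for a bounded $W$ with
\[
\|W\|_p^2\le\frac{16\,pd}{\gamma^2\lambda n}+\frac{8\,p^2L^2}{\mu^2n^2}.
\]
\end{proposition}

With this $W$, the proof of Theorem~\ref{thm:upper} bounds the gap by
\[
\eta L^2\left(\frac d{\gamma^2\lambda n}+\frac{L^2}{\mu^2n^2}+\frac{dL^2}{\mu^2n^2\varepsilon^2}\right)
\]
up to logarithms and absolute constants. These are the statistical, optimization, and privacy terms that arise inside the proof of \citet{cho2026}, without their coverage factor $C$.

\subsection{Minimax Lower Bound on the Suboptimality Gap}

As in \citet{cho2026}, a lower bound for the class of $d$-dimensional linear models requires only one hard model. Let $d_0$ be uniform on $\{1,\dots,d\}$, let $\pi_0$ be uniform on the actions $\{0,1\}$, and set $\phi(j,a)=a\,e_j$. With data generated as in Assumption~\ref{as:iid}, define
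\[
R_n(\varepsilon,\delta)=\inf_{A}\ \sup_{\theta^*\in\Theta}\ \E_{\theta^*}\Gap(A(D)),
\]
where $A$ ranges over the $(\varepsilon,\delta)$-DP algorithms that output a policy.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $0\le\delta\le\varepsilon$ and $0<c\le\max\{\sqrt{d/n},\,d/(n\varepsilon)\}$. If $\Theta\supseteq\{-c,c\}^d$, then
\begin{equation}\label{eq:lower}
R_n(\varepsilon,\delta)\ge\frac1{2\eta}\log\cosh\frac{\eta c}2\ge\frac1{24}\min\{\eta c^2,c\}.
\end{equation}
In particular, if $n\ge d$ and $\Theta$ contains the ball of radius $\max\{d/\sqrt n,\,d/(n\varepsilon)\}$ about the origin, then
\begin{equation}\label{eq:lower2}
R_n(\varepsilon,\delta)\ge\frac{\min\{\eta,1\}}{24}\,\max\left\{\frac dn,\ \min\Big(\frac1{n\varepsilon},\frac d{n^2\varepsilon^2}\Big)\right\}.
\end{equation}
The inner minimum equals $d/(n^2\varepsilon^2)$ once $n\ge d/\varepsilon$.
\end{theorem}

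\noindent\textbf{Proof sketch.} Changing the sign of one coordinate of $\theta^*$ moves the law of the output by at most $1/2$ in total variation. For $c\le\sqrt{d/n}$ this is due to the lack of data, and for $c\le d/(n\varepsilon)$ it is due to privacy. At the corresponding context, no policy is close to optimal for both signs. \hfill$\square$

\begin{remark}[Size of the parameter set]
\citet{cho2026} state \eqref{eq:lower2}, up to constants and logarithms, without specifying how large $\Theta$ must be. Their proof takes vectors of norm of order $d/(n\varepsilon)$ to be admissible, and it imposes no radius on the reward class imported for the term $d/n$. We prove the statement in this reading, which includes $\Theta=\R^d$. Some condition is necessary. For a fixed radius $R$, always returning $\pi_0$ gives a gap of at most $\eta L^2R^2/2$ by Lemma~\ref{lem:gap}, while the right side of \eqref{eq:lower2} diverges as $\varepsilon\to0$.
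\end{remark}

\subsection{Rate-optimality}

Let $\Theta$ be the ball of radius $R$. The hard model then satisfies our assumptions with $L=1$ and $\lambda=1/(2d)$. Fix $d,R,\eta$ and let $n$ and $n\varepsilon$ be large. Lemmas~\ref{lem:drift}--\ref{lem:gap} with $p=2$ bound the expected gap by $\widetilde O(1/n+1/(n\varepsilon)^2)$, which matches Theorem~\ref{thm:lower} up to logarithms.

We do not claim optimality in $d$. Taking traces gives $\lambda\le4L^2/d$, so the constant hidden in \eqref{eq:rate} itself depends on the dimension; \citet{chowdhury2024} make the same point about their bounds. Indeed, when $\Theta$ is large enough, the choice $c=d/(n\varepsilon)$ in \eqref{eq:lower} improves the privacy term of \eqref{eq:lower2} by a factor of $d$.

\section{Discussion and Conclusion}\label{sec:discussion}

The two terms of \eqref{eq:rate} come from a single recursion. The statistical term is the squared radius within which the empirical gradient may point the wrong way, and the privacy term is the accumulated variance of the injected noise. The Bradley--Terry model enters only through \eqref{eq:drift} and the gradient bound, so the same recursion applies to any loss with these two properties. The sharp joint dependence on $d$ and $\lambda$ is not settled here.

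\begin{thebibliography}{99}
\small

\bibitem[Acharya et~al.(2021)]{acharya2021}
J.~Acharya, Z.~Sun, and H.~Zhang. Differentially private Assouad, Fano, and Le Cam. In \emph{Algorithmic Learning Theory}, 2021.

\bibitem[Barber and Duchi(2014)]{barber2014}
R.~F. Barber and J.~C. Duchi. Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451, 2014.

\bibitem[Bassily et~al.(2014)]{bassily2014}
R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. In \emph{FOCS}, 2014. Full version arXiv:1405.7085.

\bibitem[Cesar and Rogers(2021)]{cesar2021}
M.~Cesar and R.~Rogers. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. In \emph{Algorithmic Learning Theory}, 2021.

\bibitem[Chen et~al.(2026)]{chen2026}
J.~Chen, W.~Wang, Z.~Wei, and W.~B. Wu. Attention to quantiles: Statistical theory for regularized SGD. arXiv:2612.02713, 2026.

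\bibitem[Cho and Sun(2026)]{cho2026}
Y.~H. Cho and W.~W. Sun. Privacy-preserving reinforcement learning from human feedback via decoupled reward modeling. arXiv:2603.22563, 2026.

\bibitem[Chowdhury et~al.(2024)]{chowdhury2024}
S.~R. Chowdhury, X.~Zhou, and N.~Natarajan. Differentially private reward estimation with preference feedback. In \emph{AISTATS}, 2024. arXiv:2310.19733.

\bibitem[Christiano et~al.(2017)]{christiano2017}
P.~Christiano, J.~Leike, T.~Brown, M.~Martic, S.~Legg, and D.~Amodei. Deep reinforcement learning from human preferences. In \emph{NeurIPS}, 2017.

\bibitem[Dwork et~al.(2006)]{dwork2006}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography}, 2006.

\bibitem[Harvey et~al.(2019)]{harvey2019}
N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{COLT}, 2019.

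\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Huang et~al.(2022)]{huang2022}
D.~Huang, J.~Niles-Weed, J.~A. Tropp, and R.~Ward. Matrix concentration for products. \emph{Foundations of Computational Mathematics}, 22, 2022. arXiv:2003.05437.

\bibitem[Lacoste-Julien et~al.(2012)]{lacoste2012}
S.~Lacoste-Julien, M.~Schmidt, and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

\bibitem[Li et~al.(2025)]{li2025}
J.~Li, Z.~Lou, J.~Schmidt-Hieber, and W.~B. Wu. Statistical guarantees for high-dimensional stochastic gradient descent. arXiv:2510.12013, 2025.

\bibitem[Nemirovski et~al.(2009)]{nemirovski2009}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19:1574--1609, 2009.

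\bibitem[Ouyang et~al.(2022)]{ouyang2022}
L.~Ouyang et~al. Training language models to follow instructions with human feedback. In \emph{NeurIPS}, 2022.

\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22:1679--1706, 1994.

\bibitem[Raginsky et~al.(2017)]{raginsky2017}
M.~Raginsky, A.~Rakhlin, and M.~Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis. In \emph{COLT}, 2017.

\bibitem[Rio(2009)]{rio2009}
E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{Journal of Theoretical Probability}, 22:146--163, 2009.

\bibitem[Tropp(2012)]{tropp2012}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem[Zhao et~al.(2024)]{zhao2024}
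H.~Zhao, C.~Ye, Q.~Gu, and T.~Zhang. Sharp analysis for KL-regularized contextual bandits and RLHF. arXiv:2411.04625, 2024.

\bibitem[Zhu et~al.(2023)]{zhu2023}
B.~Zhu, M.~I. Jordan, and J.~Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. In \emph{ICML}, 2023.

\end{thebibliography}

\newpage
\appendix
\begin{center}
{\Large\bf Supplementary Materials}
\end{center}

\section{Proofs}\label{sec:proofs}

Sections~\ref{pf:drift}--\ref{pf:upper}, together with Lemmas~\ref{lem:smooth} and~\ref{lem:hoeffding}, form the whole proof of the main theorem.

\subsection{Proof of Lemma~\ref{lem:drift}}\label{pf:drift}

Let $\Sigma_n=\frac1n\sum_iz_iz_i^\top$ and define
\[
W=\frac{|\nabla L_n(\theta^*)|+2R\gamma\,|\Sigma_n-\Sigma|}{2\mu}.
\]

\noindent\textbf{Step 1. The drift inequality.} On $\Theta$ we have $|\ip{z_i}{\theta}|\le GR$, so $\nabla^2L_n\succeq\gamma\Sigma_n$ by \eqref{eq:deriv}. Put $u=\theta-\theta^*$. Integrating along the segment from $\theta^*$ to $\theta$ gives
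\begin{equation}\label{eq:curv}
\ip{\nabla L_n(\theta)}u\ \ge\ \gamma\,u^\top\Sigma u+\big\langle\nabla L_n(\theta^*)+\gamma(\Sigma_n-\Sigma)u,\ u\big\rangle.
\end{equation}
Since $\gamma\lambda=2\mu$ and $|u|\le2R$, the right side is at least $2\mu|u|^2-2\mu W|u|\ge\mu(|u|^2-W^2)$.

\medskip
\noindent\textbf{Step 2. The moments of $W$.} Condition on the context and the two actions $a,a'$ of record $i$ before they are ordered. Put $w=\phi(x_i,a)-\phi(x_i,a')$ and $m=\ip w{\theta^*}$. Then $z_i=\pm w$ with probability $\sigma(\pm m)$, so $\nabla\ell_i(\theta^*)$ has conditional mean
\[
-\sigma(m)\sigma(-m)\,w+\sigma(-m)\sigma(m)\,w=0.
\]
Thus $\nabla L_n(\theta^*)$ and $\Sigma_n-\Sigma$ are averages of $n$ independent centered terms, of norm at most $G$ and $2G^2$ respectively. By \eqref{eq:sum} and \eqref{eq:basic},
\[
2\mu\|W\|_p\le(G+4R\gamma G^2)\sqrt{p/n}\le2G\sqrt{p/n}.\tag*{$\square$}
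\]

\subsection{Proof of Lemma~\ref{lem:sgd}}\label{pf:sgd}

Write $u_t=\theta_t-\theta^*$ and $\alpha_t=1/(\mu t)$, and let $t\ge2$.

\medskip
\noindent\textbf{Step 1. The step without noise.} Put $X_t=u_t-\alpha_t\nabla L_n(\theta_t)$. Expanding the square and using \eqref{eq:drift} and $|\nabla L_n|\le G$ gives
\[
|X_t|^2\le\Big(1-\frac2t\Big)|u_t|^2+\frac2t\,W^2+\alpha_t^2G^2.
\]
All coefficients are nonnegative, so the triangle inequality in $L^{p/2}$ yields
\begin{equation}\label{eq:step1}
\|X_t\|_p^2\le\Big(1-\frac2t\Big)\|u_t\|_p^2+\frac2t\,\|W\|_p^2+\alpha_t^2G^2.
\end{equation}

\noindent\textbf{Step 2. Adding the noise.} Put $\zeta_t=\nabla\ell_{I_t}(\theta_t)-\nabla L_n(\theta_t)$. Projection onto $\Theta$ does not increase the distance to $\theta^*\in\Theta$, so $|u_{t+1}|\le|X_t-\alpha_t\zeta_t-\alpha_t\xi_t|$. Given $D$ and $\theta_t$, the vector $X_t$ is fixed and $\zeta_t$ is centered, with $|\zeta_t|\le2G$. The vector $\xi_t$ is centered and independent of $(X_t,\zeta_t)$. A standard normal variable has $p$th moment $(p-1)!!\le p^{p/2}$, so $\|\xi_t\|_p^2\le\sum_j\|\xi_{t,j}^2\|_{p/2}\le pds^2$. Two applications of \eqref{eq:smooth} now give
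\begin{equation}\label{eq:step2}
\|u_{t+1}\|_p^2\le\|X_t\|_p^2+(p-1)\,\alpha_t^2\,(4G^2+pds^2).
\end{equation}

\noindent\textbf{Step 3. Telescoping.} Let $b_t=\|u_t\|_p^2-\|W\|_p^2$ and $M=p(4G^2+pds^2)/\mu^2$. By \eqref{eq:step1} and \eqref{eq:step2}, $b_{t+1}\le(1-2/t)\,b_t+M/t^2$. Multiplying by $t(t-1)$ gives
\[
t(t-1)\,b_{t+1}\le(t-1)(t-2)\,b_t+M.
\]
Summing over $t=2,\dots,T$ leaves $T(T-1)\,b_{T+1}\le(T-1)M$, that is, $b_{T+1}\le M/T$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:gap}}\label{pf:gap}

Fix $x$, draw $a\sim\pi_\theta^\eta(\cdot\mid x)$, and put $h=\eta\ip{\phi(x,a)}{\theta^*-\theta}$. Then $\pi_{\theta^*}^\eta(a\mid x)/\pi_\theta^\eta(a\mid x)=e^h/\E e^h$ and $|h|\le\eta L|\theta-\theta^*|$. By Hoeffding's lemma,
\[
\KL\big(\pi_\theta^\eta(\cdot\mid x)\,\|\,\pi_{\theta^*}^\eta(\cdot\mid x)\big)=\log\E e^h-\E h\le\tfrac12\eta^2L^2|\theta-\theta^*|^2.
\]
The claim follows from \eqref{eq:gap}. \hfill$\square$

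\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

For $n\ge2$ we have $T\ge n$ and $T\ge n^2/2$. Lemmas~\ref{lem:drift} and~\ref{lem:sgd} with \eqref{eq:calibration} therefore give
\[
\|\tilde\theta-\theta^*\|_p^2\le K:=\frac{4L^2}{\mu^2}\left(\frac{5p}n+\frac{64\,p^2\Lambda\,d}{n^2\varepsilon^2}\right).
\]
This also holds for $n=1$, because $\lambda\le G^2$ and \eqref{eq:basic} imply $|\tilde\theta-\theta^*|\le2R\le G/(4\mu)$. By Markov's inequality,
\[
\mathbb P\big(|\tilde\theta-\theta^*|^2>eK\big)\le e^{-p/2}\le\rho.
\]
Outside this event, Lemma~\ref{lem:gap} bounds the gap by $\frac12e\eta L^2K$, which is the stated bound. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:sharp}}

\noindent\textbf{Step 1. The drift inequality.} We estimate \eqref{eq:curv} in the norm $v=|\Sigma^{1/2}u|$. Let
\[
B=|\Sigma^{-1/2}\nabla L_n(\theta^*)|+2R\gamma\,|\Sigma^{-1/2}(\Sigma_n-\Sigma)|,\qquad W=\frac B{\gamma\sqrt\lambda}.
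\]
The right side of \eqref{eq:curv} is at least $\gamma v^2-Bv\ge\gamma v^2/2-B^2/(2\gamma)\ge\mu(|u|^2-W^2)$.

\medskip
\noindent\textbf{Step 2. The moments of $W$.} Put $y_i=|\Sigma^{-1/2}z_i|^2$ and $S=\sum_iy_i$. Then $\E y_i=d$ and $y_i\le\kappa:=G^2/\lambda$. For an integer $q\ge1$, expand $\E S^q=\sum\E[y_{i_1}\cdots y_{i_q}]$ and sum over $i_q$ first. A new index contributes a factor $d$ by independence, and each of the fewer than $q$ repeated indices contributes at most $\kappa$. Hence $\E S^q\le(nd+q\kappa)\,\E S^{q-1}$, and by induction $\|S\|_q\le nd+q\kappa$.

By \eqref{eq:basic}, each of the two terms of $B$ has the form $n^{-1}|\sum_i(U_i-\E U_i)|$, where $U_i$ is a function of $z_i$ and $|U_i|^2\le y_i$. Symmetrizing with independent uniform signs $\omega_i$ and applying \eqref{eq:sum} conditionally on $D$ gives
\[
\Big\|\sum_i(U_i-\E U_i)\Big\|_p^2\le4\Big\|\sum_i\omega_iU_i\Big\|_p^2\le4p\,\|S\|_{p/2}\le4p\Big(nd+\frac{p\kappa}2\Big).
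\]
Therefore $\|B\|_p^2\le16pd/n+8p^2\kappa/n^2$. Dividing by $\gamma^2\lambda$ proves the claim. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix an $(\varepsilon,\delta)$-DP algorithm $A$. Let $\theta,\theta'\in\{-c,c\}^d$ differ only in coordinate $j$, with $\theta_j=c$. Write $P,P'$ for the corresponding laws of one record and $Q,Q'$ for the laws of the output policy $\hat\pi$.

\medskip
\noindent\textbf{Step 1. The output laws are close.} The laws $P,P'$ differ only when the context is $j$ and the two actions are distinct, which has probability $1/(2d)$. In that case action $1$ wins with probability $\sigma(c)$ or $\sigma(-c)$ respectively. Hence
\[
\TV(P,P')=\frac{\tanh(c/2)}{2d}\le\frac c{4d},\qquad
\KL(P\,\|\,P')=\frac{c\tanh(c/2)}{2d}\le\frac{c^2}{4d}.
\]
If $c\le\sqrt{d/n}$, Pinsker's inequality gives $\TV(Q,Q')\le\TV(P^{\otimes n},P'^{\otimes n})\le\sqrt{nc^2/(8d)}\le1/2$.

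Suppose instead that $c\le d/(n\varepsilon)$. For a measurable set $S$ of policies, let $f(D)=\mathbb P(A(D)\in S)$. Adjacent datasets satisfy $f(D')\ge e^{-\varepsilon}(f(D)-\delta)\ge f(D)-\varepsilon-\delta$, so changing one record changes $f$ by at most $2\varepsilon$. Changing the law of one record from $P$ to $P'$ thus changes $\E f$ by at most $2\varepsilon\,\TV(P,P')$. Doing this for the $n$ records in turn gives $\TV(Q,Q')\le2n\varepsilon c/(4d)\le1/2$.

\medskip
\noindent\textbf{Step 2. No policy suits both signs.} At context $j$, the optimal policies choose action $1$ with probability $\sigma(\pm\eta c)$. Let $k_\pm(\hat\pi)=\KL\big(\hat\pi(\cdot\mid j)\,\|\,\mathrm{Bern}(\sigma(\pm\eta c))\big)\ge0$, and let $H\le\log2$ be the entropy of $\hat\pi(\cdot\mid j)$. Then
\[
k_++k_-=-2H-\log\big(\sigma(\eta c)\,\sigma(-\eta c)\big)\ge2\log\cosh(\eta c/2).
\]
The measure $Q\wedge Q'$ has mass $1-\TV(Q,Q')\ge1/2$, so
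\[
\E_Qk_++\E_{Q'}k_-\ge\int(k_++k_-)\,\mathrm d(Q\wedge Q')\ge\log\cosh(\eta c/2).
\]

\noindent\textbf{Step 3. Averaging over the cube.} Draw $\theta^*$ uniformly from $\{-c,c\}^d$. Pairing the vertices along coordinate $j$, Step~2 shows that the expected divergence at context $j$ is at least $\frac12\log\cosh(\eta c/2)$. Averaging over $j$ in \eqref{eq:gap} gives the first inequality of \eqref{eq:lower}. The second follows from $\log\cosh t\ge\frac13\min\{t^2,t\}$ for $t\ge0$. Indeed, $\log\cosh t\ge\log(1+t^2/2)\ge t^2/3$ on $[0,1]$, and convexity gives $\log\cosh t\ge t\log\cosh1\ge t/3$ for $t\ge1$.

For \eqref{eq:lower2}, apply \eqref{eq:lower} once with $c=\sqrt{d/n}\le1$ and once with $c=\sqrt d/(n\varepsilon)$. The vertices of these cubes have norms $d/\sqrt n$ and $d/(n\varepsilon)$, so they lie in $\Theta$. \hfill$\square$

\section{Supporting Lemmas}\label{sec:support}

The first lemma is known (see Section~\ref{sec:related}), and we include its proof to keep the argument self-contained. The other two are textbook facts.

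\begin{lemma}[Uniform smoothness of $L^p$]\label{lem:smooth}
Let $p\ge2$ be an even integer, and let $X,Y$ be random vectors in a Euclidean space with finite $p$th moments and $\E[Y\mid X]=0$. Then \eqref{eq:smooth} holds. Consequently, independent centered random vectors $Y_1,\dots,Y_n$ satisfy
\begin{equation}\label{eq:sum}
\Big\|\sum_iY_i\Big\|_p^2\le p\sum_i\|Y_i\|_p^2.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\|X\|_p>0$. The polynomial $F(\tau)=\E|X+\tau Y|^p$ is convex, and $F'(0)=p\,\E[|X|^{p-2}\ip XY]=0$. Hence $F\ge F(0)>0$. Differentiating twice and applying H\"older's inequality gives
\[
F''(\tau)\le p(p-1)\,\E\big[|X+\tau Y|^{p-2}|Y|^2\big]\le p(p-1)\,F(\tau)^{1-2/p}\,\|Y\|_p^2.
\]
Since $2/p\le1$, the function $g=F^{2/p}$ satisfies $g''\le\frac2pF^{2/p-1}F''\le2(p-1)\|Y\|_p^2$. As $g'(0)=0$, Taylor's formula gives $g(1)\le g(0)+(p-1)\|Y\|_p^2$, which is \eqref{eq:smooth}. Induction on $n$ gives \eqref{eq:sum}.
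\end{proof}

\begin{lemma}[\citealp{hoeffding1963}]\label{lem:hoeffding}
If a real random variable $h$ satisfies $|h|\le b$, then $\log\E e^h\le\E h+b^2/2$.
\end{lemma}

\begin{lemma}[Pinsker's inequality]
Any two probability measures $P,P'$ on the same space satisfy $\TV(P,P')\le\sqrt{\KL(P\,\|\,P')/2}$.
\end{lemma}

\end{document}
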